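\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Proof of the Central Limit Theorem under Performativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model is retrained on data shaped by its own deployment, the error of each round is passed on to the next. Li, Li, Zhong, Lei and Deng showed that the accumulated error is asymptotically Gaussian. We give a one-page proof of their theorem. It couples each batch with a sample from a fixed distribution, applies Chebyshev's inequality, and uses strong convexity at finitely many deterministic points. The Gaussian limit then comes from the classical i.i.d.\ central limit theorem. No consistency step, empirical process bound, triangular-array limit theorem, implicit function theorem or Fourier inversion is needed. We also state two regularity conditions that the original proof uses without listing, and show that the theorem is false if either is omitted.
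\end{abstract}

\section{Introduction}
A deployed prediction can change the population that it describes. Performative prediction \cite{perdomo} models this by letting the data distribution $\cD(\theta)$ depend on the deployed parameter $\theta$. Retraining with a loss $\ell$ then iterates the map
\[
G(a)=\argmin_\theta\ \bE_{z\sim\cD(a)}\ell(z;\theta).
\]
With $n$ observations per round, the iterates $\theta_{t+1}=G(\theta_t)$ are replaced by random iterates $\hat\theta_t$. The main theorem of Li et al.\ \cite[Theorem 3.4]{li} says that $\sqrt n(\hat\theta_t-\theta_t)$ has a Gaussian limit and identifies its covariance. Their confidence regions rest on this result.

Their proof, like the later treatment in \cite{gao}, starts from
\begin{equation}\label{eq:split}
\hat\theta_{t+1}-\theta_{t+1}=\big(\hat\theta_{t+1}-G(\hat\theta_t)\big)+\big(G(\hat\theta_t)-G(\theta_t)\big).
\end{equation}
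The first term is the error of an M-estimator whose target and sampling law are both random and both change with $n$. One must develop its asymptotics, linearize $G$ separately, and then combine the two limits.

\paragraph{Our contributions.} We avoid the decomposition \eqref{eq:split}.

(1). We compare the new error directly with a normalized sum of i.i.d.\ vectors from one fixed law. A single mean and variance calculation accounts for both the shift of the distribution and the shift of the parameter. Strong convexity then completes the comparison, with no prior information about the estimator. The whole proof is Section~\ref{app:proof}.

(2). We clarify the hypotheses. The condition $\varepsilon<\gamma/\beta$, the lower bound on the gradient covariance, and the assumptions on the density and characteristic function of $\hat\theta_t$ in \cite{li} are not needed. Two conditions used tacitly there cannot be removed (Proposition~\ref{prop:needed}).

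\subsection{Related Work}
\paragraph{Inference in performativity.} Perdomo et al.\ \cite{perdomo} introduced the model and proved convergence of retraining. Cutler, D\'iaz and Drusvyatskiy \cite{cutler} proved asymptotic normality of averaged stochastic gradient iterates as the number of updates grows. The fixed-round theorem studied here is due to \cite{li}, and Zhang, Hou and Zhang \cite{zhang} extended it to several players.

The closest later work is Gao et al.\ \cite[Theorem 3.2]{gao}. They too dispense with the conditions listed in (2), but assume a twice continuously differentiable loss, locally uniform third moments, and positive densities with bounded scores. Theorem~\ref{thm:clt} contains their statement. Our step-by-step comparison is with the proof in \cite{li}. For \cite{gao} and \cite{zhang} we rely on the main texts only.

\paragraph{Convexity and coupling.} The ingredients of our proof are classical. Using convexity to bypass consistency and empirical process arguments is the method of Pollard \cite{pollard} and Hjort and Pollard \cite{hjort}. Our last step is a version of their idea for gradients, in which strong convexity makes their uniform convergence lemma unnecessary. Comparing normalized sums through an $L^2$ coupling goes back to Mallows \cite{mallows} and to Bickel and Freedman's analysis of the bootstrap \cite{bickel}. The passage from one round to several is the usual argument for convergence of Markov chains; see Karr \cite{karr}. We prove what we use of each.

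\section{Background}
\paragraph{Repeated risk minimization.} Data lie in a Euclidean space, and parameters in a closed convex set $\Theta\subseteq\bR^d$. Fix a horizon $T$ and a starting point $\hat\theta_0=\theta_0$. Given the past, round $t$ draws $z_{t,1},\dots,z_{t,n}$ i.i.d.\ from $\cD(\hat\theta_t)$. The two trajectories are
\[
\theta_{t+1}=G(\theta_t),\qquad
\hat\theta_{t+1}=\argmin_{\theta\in\Theta}\frac1n\sum_{i=1}^n\ell(z_{t,i};\theta).
\]
The points $\theta_1,\dots,\theta_T$ are interior to $\Theta$, as the first-order conditions in \cite{li} require. This is automatic when $\Theta=\bR^d$. The loss and its gradient are understood to be integrable.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms and $W_1$ for the Wasserstein-1 distance. Put
\[
g(z,\theta)=\nabla_\theta\ell(z;\theta),\qquad
m(a,\theta)=\bE_{z\sim\cD(a)}\,g(z,\theta),\qquad
C(a,\theta)=\operatorname{Cov}_{z\sim\cD(a)}g(z,\theta).
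\]

\section{Inference under Performativity}\label{sec:main}
\subsection{Central Limit Theorem of $\hat\theta_t$}
The first assumption consists of parts (b)--(d) of \cite[Assumption 3.1]{li}.

\begin{assumption}\label{as:pp}
There are constants $\beta,\gamma>0$ and $\varepsilon\ge0$ such that, for all $z,z',\theta,\theta'$:

(a). (\emph{Joint Smoothness}) $\|g(z,\theta)-g(z',\theta')\|\le\beta\|z-z'\|+\beta\|\theta-\theta'\|$.

(b). (\emph{Strong Convexity}) $\ell(z;\theta')\ge\ell(z;\theta)+g(z,\theta)^\top(\theta'-\theta)+\frac\gamma2\|\theta'-\theta\|^2$.

(c). (\emph{Sensitivity}) $W_1(\cD(\theta),\cD(\theta'))\le\varepsilon\|\theta-\theta'\|$.
\end{assumption}

The second concerns the matrices that appear in the limit.

\begin{assumption}\label{as:reg}
For $0\le t<T$:

(a). $m$ is differentiable at $(\theta_t,\theta_{t+1})$.

(b). $C$ is finite near $(\theta_t,\theta_{t+1})$ and continuous at that point.

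For $t=0$, the first argument of $m$ and $C$ is held at $\theta_0$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:reg} is not among the listed hypotheses of \cite{li}, but the proof there uses both parts. Section~\ref{app:as} says where.
\end{remark}

Let $B_t$ and $H_t$ be the Jacobians of $m$ in its first and second arguments at $(\theta_t,\theta_{t+1})$, with $B_0=0$. By smoothness, $m(a,\cdot)$ is the gradient of the risk under $\cD(a)$. Hence $m(\theta_t,\theta_{t+1})=0$, and $H_t$ is a Hessian with $\gamma I_d\preceq H_t\preceq\beta I_d$. Set
\[
A_t=-H_t^{-1}B_t,\qquad \Sigma_t=H_t^{-1}C(\theta_t,\theta_{t+1})H_t^{-1}.
\]
In the notation of \cite{li}, $\Sigma_t$ is $\Sigma_{\theta_t}(\theta_{t+1})$.

\begin{theorem}[Central Limit Theorem of $\hat\theta_t$]\label{thm:clt}
Under Assumptions~\ref{as:pp} and~\ref{as:reg}, for $1\le t\le T$,
\[
\sqrt n(\hat\theta_t-\theta_t)\xrightarrow{D}\cN(0,V_t),\qquad
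V_t=\sum_{i=1}^t(A_{t-1}\cdots A_i)\,\Sigma_{i-1}\,(A_{t-1}\cdots A_i)^\top,
\]
where the empty product is $I_d$. Moreover, $\nabla G(\theta_k)$ exists and equals $A_k$ for $1\le k<T$.
\end{theorem}

The theorem follows by iterating a statement about one round with a deterministic start.

\begin{lemma}[One round]\label{lem:one}
Under the same assumptions, fix $0\le t<T$ and vectors $u_n\to u$, with $u_n=0$ if $t=0$. Let $\hat\theta$ minimize the empirical risk of $n$ i.i.d.\ draws from $\cD(\theta_t+u_n/\sqrt n)$. Then
\[
\sqrt n(\hat\theta-\theta_{t+1})\xrightarrow{D}\cN(A_tu,\Sigma_t).
\]
\end{lemma}

The idea is to guess the estimator and check the guess. The coupled sample supplies a guess whose limit law is known. By strong convexity, a guess is accurate if the empirical gradient there is small. The rescaled guess is tight, so it can be rounded to a fixed finite set, and at a fixed point the gradient is just a sample mean.

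\paragraph{Comparison with \cite{li}.} The table shows what becomes of each part of the original proof.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Task & In \cite{li} & Here\\
\midrule
Consistency & uniform law of large numbers & not needed\\
$\sqrt n$-rate & \cite[Corollary 5.53]{vdv} & not needed\\
Remainder & \cite[Lemma 19.31]{vdv} & Chebyshev at finitely many points\\
Inherited error & implicit function theorem & the mean in that Chebyshev bound\\
Gaussian limit & CLT under a moving law & i.i.d.\ CLT for one fixed law\\
Combining rounds & Fourier inversion & bounded continuous test functions\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Role of the Regularity Conditions}
No proof can do without Assumption~\ref{as:reg} or some substitute for it.

\begin{proposition}\label{prop:needed}
For each part of Assumption~\ref{as:reg}, there is a model with $d=1$ that satisfies the other part and all the listed hypotheses of \cite[Theorem 3.4]{li}, and in which every matrix in that theorem exists, but $\sqrt n(\hat\theta_2-\theta_2)$ does not converge in distribution to $\cN(0,V_2)$.
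\end{proposition}

\section{Conclusion}
The central limit theorem for repeated risk minimization reduces to the classical one through a coupling and one convexity inequality. We have not treated the prediction-powered variant \cite[Theorem 4.1]{li}. Its objective subtracts one empirical loss from others and need not be convex, so it would require an additional argument.

\appendix
\section{Theoretical Details}
Section~\ref{app:as} compares hypotheses. Section~\ref{app:proof} proves the theorem and does not depend on the other two subsections. Section~\ref{app:ex} gives the counterexamples.

\subsection{Assumptions}\label{app:as}
\paragraph{The hypotheses of \cite{li}.} Besides Assumption~\ref{as:pp}, the original theorem lists four conditions: the loss is locally Lipschitz in $\theta$ with an integrable constant; $\varepsilon<\gamma/\beta$; $C\succeq cI_d$ for some $c>0$; and each $\hat\theta_t$ has a density and an integrable characteristic function.

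Its proof \cite[Section A.2.1, Step 2]{li} uses two more facts. First, it obtains $\nabla G$ from $m(a,G(a))=0$ by the implicit function theorem. The hypothesis of that theorem, that $m$ is $C^1$, implies Assumption~\ref{as:reg}(a). Second, its dominated convergence step uses continuity of $a\mapsto\Sigma_a(G(a))$ at $\theta_t$. Multiplying on both sides by the Hessian, which is continuous when $m$ is $C^1$, gives continuity of $a\mapsto C(a,G(a))$. Since $\|g(z,\theta)-g(z,G(a))\|\le\beta\|\theta-G(a)\|$ for every $z$, Assumption~\ref{as:reg}(b) follows.

\paragraph{The hypotheses of \cite{gao}.} These include Assumption~\ref{as:pp} and require $m$ to be $C^1$. They also bound the third moment of $g$ locally uniformly. The law of $g(z,\theta)$ under $\cD(a)$ is weakly continuous in $(a,\theta)$ by Assumption~\ref{as:pp}, so this bound makes $C$ continuous. Thus Assumption~\ref{as:reg} holds there as well.

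\subsection{Details of Section~\ref{sec:main}: Central Limit Theorem of $\hat\theta_t$}\label{app:proof}
Let $L$ be an empirical or population risk, with minimizer $\theta_L$. Averaging Assumption~\ref{as:pp}(b) gives $0\ge L(\theta_L)-L(\theta)\ge\nabla L(\theta)^\top(\theta_L-\theta)+\frac\gamma2\|\theta_L-\theta\|^2$. Therefore
\begin{equation}\label{eq:key}
\|\theta_L-\theta\|\le\frac2\gamma\|\nabla L(\theta)\|\qquad\text{for every }\theta\in\Theta.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
We drop the index $t$ from $A,B,H,\Sigma$ and write $U=\sqrt n(\hat\theta-\theta_{t+1})$.

\textbf{Step 1: The guess.} By sensitivity, for each $n$ we can extend the sample to i.i.d.\ pairs $(z_i,z_i^*)$ with $z_i^*\sim\cD(\theta_t)$ and $\bE\|z_1-z_1^*\|\to0$. The vectors $X_i^*=g(z_i^*,\theta_{t+1})$ are centered, and their law does not depend on $n$. By the classical central limit theorem,
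\[
Y_n:=Au-H^{-1}\frac1{\sqrt n}\sum_{i=1}^nX_i^*\ \xrightarrow{D}\ \cN(Au,\Sigma).
\]
It suffices to show that $U-Y_n\xrightarrow{P}0$.

\textbf{Step 2: The gradient at a fixed point.} Fix $h\in\bR^d$. For large $n$ the point $\theta_{t+1}+h/\sqrt n$ lies in $\Theta$, and we put $X_i=g(z_i,\theta_{t+1}+h/\sqrt n)$. Since $HA=-B$,
\begin{equation}\label{eq:R}
\frac1{\sqrt n}\sum_{i=1}^nX_i=H(h-Y_n)+R_n(h),\qquad
R_n(h):=\frac1{\sqrt n}\sum_{i=1}^n(X_i-X_i^*)-Bu-Hh.
\end{equation}
We show that $R_n(h)\xrightarrow{P}0$ by Chebyshev's inequality. Its mean is
\[
\sqrt n\,m\big(\theta_t+u_n/\sqrt n,\ \theta_{t+1}+h/\sqrt n\big)-Bu-Hh,
\]
which tends to $0$ by Assumption~\ref{as:reg}(a). With $\Delta=X_1-X_1^*$, the trace of its covariance is at most
\[
\bE\|\Delta\|^2=\big(\bE\|X_1\|^2-\bE\|X_1^*\|^2\big)-2\,\bE\,\Delta^\top X_1^*.
\]
The bracket tends to $0$ because the second moment $\operatorname{tr}C+\|m\|^2$ is continuous at $(\theta_t,\theta_{t+1})$. In particular $\bE\|X_1\|^2$, and hence $\bE\|\Delta\|^2$, stays bounded. Smoothness gives $\bE\|\Delta\|\le\beta\,\bE\|z_1-z_1^*\|+\beta\|h\|/\sqrt n\to0$. So the last term also tends to $0$: let $n\to\infty$ and then $K\to\infty$ in
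\[
|\bE\,\Delta^\top X_1^*|\le K\,\bE\|\Delta\|+\big(\bE\|\Delta\|^2\big)^{1/2}\Big(\bE\big[\|X_1^*\|^2\mathbf 1\{\|X_1^*\|>K\}\big]\Big)^{1/2}.
\]

\textbf{Step 3: Checking the guess.} Apply \eqref{eq:key} to the empirical risk at $\theta_{t+1}+h/\sqrt n$. By \eqref{eq:R},
\[
\|U-h\|\le\frac2\gamma\big(\beta\|h-Y_n\|+\|R_n(h)\|\big).
\]
Given a finite set $S\subset\bR^d$, take for $h$ a point of $S$ nearest to $Y_n$. Then, for large $n$,
\[
\|U-Y_n\|\le\Big(1+\frac{2\beta}\gamma\Big)\operatorname{dist}(Y_n,S)+\frac2\gamma\max_{h\in S}\|R_n(h)\|.
\]
Let $\delta>0$. As $(Y_n)$ is tight, we can choose a deterministic finite $S$ with $\bP(\operatorname{dist}(Y_n,S)>\delta)\le\delta$ for all $n$. The maximum tends to $0$ in probability by Step 2. Since $\delta$ is arbitrary, $U-Y_n\xrightarrow{P}0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $U_t=\sqrt n(\hat\theta_t-\theta_t)$. Suppose that $U_t\xrightarrow{D}W\sim\cN(0,V_t)$, which holds for $t=0$ with $V_0=0$. Take $\xi\sim\cN(0,\Sigma_t)$ independent of $W$. For a bounded continuous $f$, set
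\[
f_n(u)=\bE[f(U_{t+1})\mid U_t=u],\qquad f_\infty(u)=\bE f(A_tu+\xi).
\]
Lemma~\ref{lem:one} says that $f_n(u_n)\to f_\infty(u)$ whenever $u_n\to u$. As $f_\infty$ is continuous, $f_n-f_\infty\to0$ uniformly on bounded sets; otherwise a convergent subsequence of offending points would contradict the lemma. These functions are uniformly bounded and $U_t$ is tight, so
\[
\bE f(U_{t+1})=\bE f_n(U_t)=\bE f_\infty(U_t)+o(1)\longrightarrow\bE f(A_tW+\xi).
\]
Thus $U_{t+1}\xrightarrow{D}\cN(0,A_tV_tA_t^\top+\Sigma_t)$. This covariance is $V_{t+1}$, which completes the induction.

Finally, apply \eqref{eq:key} to the risk under $\cD(\theta_k+v)$. Since $B_k+H_kA_k=0$, as $v\to0$ we get
\[
\|G(\theta_k+v)-\theta_{k+1}-A_kv\|\le\frac2\gamma\|m(\theta_k+v,\ \theta_{k+1}+A_kv)\|=o(\|v\|).
\]
Hence $\nabla G(\theta_k)=A_k$.
\end{proof}

\subsection{Details of Section~\ref{sec:main}: Counterexamples}\label{app:ex}
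\begin{proof}[Proof of Proposition~\ref{prop:needed}]
Both models have $\Theta=\bR$ and $\theta_0=0$. In both, $G\equiv0$, $H_t=1$, $B_t=0$ and $C(0,0)=1$, so $\theta_t=0$ and $V_2=1$. Also $C\ge1$ everywhere, and $|g(z,\theta)|\le2|\theta|+\|z\|$ gives the local Lipschitz condition. We check the remaining hypotheses listed in Section~\ref{app:as} and show that $U_2=\sqrt n\,\hat\theta_2$ does not tend to $\cN(0,1)$.

\textbf{Model 1: only part (b) fails.} Take $\ell(z;\theta)=(\theta-z)^2/2$, so $\beta=\gamma=1$. Put $r=\min(|a|,1)$ and let $\cD(a)$ be the law of $w+J$. Here $w\sim\cN(0,1)$, and the independent variable $J$ equals each of $\pm1/r$ with probability $r^2/8$ and is $0$ otherwise. For $r=0$, set $J=0$.

For $r<r'$, move the mass at $\pm1/r$ to $\pm1/r'$ and take the additional mass from $0$. This costs
\[
\frac{r(r'-r)}{4r'}+\frac{r'^2-r^2}{4r'}\le\frac34(r'-r),
\]
so we may take $\varepsilon=3/4<\gamma/\beta$. The function $m(a,\theta)=\theta$ is smooth. Each $\hat\theta_t$, $t\ge1$, is an $\cN(0,1/n)$ variable plus an independent term, so it has a density and an integrable characteristic function. However, $C(a,\theta)=5/4$ for $a\ne0$.

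Here $U_1\sim\cN(0,1)$ for every $n$, and for $0<|u|\le\sqrt n$,
\[
\bE[e^{iU_2}\mid U_1=u]=e^{-1/2}\Big(1-\frac{u^2(1-\cos(1/u))}{4n}\Big)^n.
\]
By bounded convergence,
\[
\bE e^{iU_2}\longrightarrow e^{-1/2}\,\bE\exp\big(-\tfrac14w^2(1-\cos(1/w))\big)<e^{-1/2},
\]
whereas a standard normal limit would give $e^{-1/2}$.

\textbf{Model 2: only part (a) fails.} Let $z=(x,y)$, where $x=a/4$ and $y\sim\cN(0,1)$ under $\cD(a)$. Define
\[
F_x(\theta)=\theta+\frac{\theta x^2}{x^2+\theta^2},\qquad F_0(\theta)=\theta,\qquad
\ell(z;\theta)=\int_0^\theta F_x(v)\,dv-y\theta.
\]
Differentiation gives $7/8\le\partial_\theta F_x\le2$ and $|\partial_xF_x|\le1$. So we may take $\gamma=7/8$, $\beta=2$ and $\varepsilon=1/4<\gamma/\beta$. We have $C\equiv1$ and $m(a,\theta)=F_{a/4}(\theta)$. Both partial derivatives of $m$ exist at the origin, but $m$ is not differentiable there.

Since $F$ is homogeneous of degree one in $(x,\theta)$, the first-order condition reads
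\[
F_{U_t/4}(U_{t+1})=w_t,\qquad w_0,w_1,\dots\ \text{i.i.d.\ }\cN(0,1).
\]
Hence the law of $U_2$ does not depend on $n$. Almost surely $U_1=w_0\ne0$, so $|U_2|<|w_1|$. Therefore $U_2$ is not standard normal.

It remains to check the density condition. Let $\varphi$ be the standard normal density. Given $U_t/4=x$, the variable $U_{t+1}$ has density $p_x=\varphi(F_x)F_x'\le1$. For $x\ne0$, scaling gives $\|F_x''\|_{L^2}=|x|^{-1/2}\|F_1''\|_{L^2}<\infty$. It follows that
\[
\|p_x\|_{L^2}+\|p_x'\|_{L^2}\le c\,(1+|x|^{-1/2})
\]
for a constant $c$. By Cauchy--Schwarz and Plancherel, the $L^1$ norm of the Fourier transform of $p_x$ satisfies a bound of the same form. For $t\ge1$ the density of $U_t$ is at most $1$, so $\bE|U_t|^{-1/2}<\infty$. Averaging over $x$ shows that $U_{t+1}$ has an integrable characteristic function. So does the Gaussian variable $U_1$.
\end{proof}

\end{document}
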